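# The Price of Irreversibility in Average-Reward Multichain MDPs: A Prophet Inequality Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns along one trajectory of a multichain Markov decision process (MDP) can evaluate a class of Bather's decomposition only by entering it, and may be unable to return after leaving. We determine what fraction of the optimal gain such an agent can secure. The rewards and internal dynamics of the classes are drawn independently, while the transitions between classes are the same in every task. For every multichain structure, the worst-case ratio of the expected optimal gain to the best single-trajectory gain lies between $W$ and $W+1$, where $W$ is a fractional width of the decomposition. Both values occur. No further dependence on the number of levels, the class sizes, or mixing times arises. With $K$ trajectories, the ratio lies between $W/K$ and $W/K+2$. We then dispense with knowledge of the prior: the transition graph and a simulator of one independently drawn task suffice for a ratio of $O(W)$. This rests on a single-sample prophet inequality for arbitrary random arrival sequences in which some items never arrive.

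**Keywords:** multichain MDPs; hierarchical decomposition; single-trajectory learning; optimal stopping; prophet inequalities

## 1 Introduction

Average-reward reinforcement learning (RL) in multichain MDPs differs from the communicating case because some decisions cannot be taken back. Yu and Heidt [1] recently gave RL algorithms for the general finite multichain problem. They use Bather's decomposition [2] to split the state space into communicating classes and transient states. They learn the optimal gain of each class and decide where to remain by solving an aggregated optimal stopping problem (OSP), which goes back to Schweitzer [3] and Ohno [4]. Their algorithms need unlimited data from every class, and they observe that one trajectory may not supply it.

Suppose that one trajectory is all the agent has. It can study its current class for as long as it likes at no cost in average reward, but it learns nothing about classes it has not entered. The stopping rewards of the OSP are therefore disclosed one at a time, along a route that is partly chosen and partly random. *How much of the optimal gain can still be attained, and which feature of the decomposition decides this?*

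Sublinear regret is impossible here. Earlier work obtains guarantees by assuming weak communication [5], by comparing with the best gain of the component in which the agent ends [6], or by providing a mentor [7]. We keep the optimal gain as the benchmark and measure the loss as a ratio, which we call the *price of irreversibility*.

The answer is given by one parameter. Let $q_c$ be the largest probability with which class $c$ can be reached. The *width* $W$ is the smallest number such that a single randomized policy visits every class $c$ with probability at least $q_c/W$. Our first result places the price between $W$ and $W+1$ for each multichain structure individually, and determines it exactly for two broad families (Theorem 3.1). It also shows that order $W$ trajectories are necessary and sufficient for a constant price (Theorem 3.2). Our second result needs no description of the prior. Given the transition graph and a simulator of one other task, an agent attains the ratio $390W$ (Theorem 4.2). With no such information, the ratio can be as large as the number of classes, even when $W=1$.

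When the classes lie on a deterministic line, Theorem 3.1 is the classical factor-2 prophet inequality of Krengel, Sucheston, and Garling [8]. We recall width-dependent bounds for online path selection in deterministic acyclic graphs, although we cannot supply a reference, and we claim no novelty for that special case. In Bather's hierarchy, exits are random and may lead back to classes whose values have already been seen. Our theorems allow both features.

The closest RL work is that of Merlis, Baudry, and Perchet [9] on reward lookahead in finite-horizon problems. They use rare large rewards to express a competitive ratio through a coefficient similar to $W$, related to coverability [10]. Our lower bound uses their idea. Their rewards add along the trajectory, so the conflict between settling and continuing to explore does not arise. For the upper bound, we use Samuel-Cahn's separation into threshold and surplus [11], and choose thresholds by a fixed-point argument, as Correa et al. [12] do for auctions.

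Single-sample prophet inequalities were introduced by Azar, Kleinberg, and Weinberg [13], made sharp for one choice in [14], and recently obtained for all matroids [15]. In those results every item arrives. In our problem, the set of items that arrive is random, arbitrarily correlated, and revealed gradually. Theorem 4.1 covers this setting. It borrows the symmetry argument of [13, 14] for one of its four cases.

Section 2 sets up the problem. Sections 3 and 4 present the two algorithms and state their guarantees, which are proved in Sections 5 and 6. Section 7 discusses limitations and open questions.

## 2 Preliminaries

### 2.1 Bather's decomposition and the aggregated OSP

Fix a finite transition graph, which lists the possible successors of each state-action pair, and an initial state $s_0$. Rewards lie in $[0,1]$.

Bather's decomposition depends only on the graph. It consists of a family $\mathcal C$ of $N$ disjoint classes and a set $\mathcal T$ of states that are transient under every stationary policy. Restricted to its class-preserving actions, each class $c$ is a communicating MDP. We denote its optimal gain by $X_c$. We assume without loss of generality that every class is reachable from $s_0$.

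A *crossing pair* is a state-action pair that is not class-preserving, that is, an exit pair of a class or a pair at a state of $\mathcal T$. The aggregated OSP has one node for each class and one for each state of $\mathcal T$. At a node, the controller chooses one of its crossing pairs, and the next node is drawn from the induced law $\bar p$. At a class it may instead stop. Let $v_0$ be the node of $s_0$. For $x\in[0,1]^{\mathcal C}$, let $G(x)$ be the optimal value from $v_0$ when stopping at $c$ pays $x_c$.

**Lemma 2.1** ([3, 4]; see [1, Lemmas 7.2 and 7.5]). *Every stationary policy of the aggregated OSP stops almost surely (a.s.). The optimal gain of the original MDP is $g^*(s_0)=G(X)$.*

By the theory of transient MDPs [16, Sec. 2.2], some $H<\infty$ therefore bounds the expected number of crossings under all history-dependent policies.

### 2.2 The learning problem

The *interior* of a class consists of the transition probabilities, with the prescribed supports, and the reward distributions of its class-preserving pairs. A *task* specifies all interiors. The laws of the crossing pairs are the same in every task. A *prior* is a distribution on tasks under which the interiors of different classes are independent.

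A *learner with $K$ trajectories* is a randomized history-dependent policy that may restart from $s_0$ at most $K-1$ times. Its gain is
$$J=\liminf_{n\to\infty}\frac1n\,\mathbb E\sum_{t<n}R_t,$$
where the expectation includes the draw of the task. Let $J_K^*$ be the supremum of $J$ over learners that know the graph, $\bar p$, and the prior. The price of irreversibility is
$$\kappa_K:=\sup_{\text{priors}}\frac{\mathbb E\,g^*(s_0)}{J^*_K},\qquad \kappa:=\kappa_1,$$
where the supremum is over priors with $\mathbb E\,g^*(s_0)>0$.

### 2.3 Routes and width

A *$K$-route* is a randomized history-dependent policy of the aggregated OSP that observes no class gains and may restart from $v_0$ at most $K-1$ times. A *route* is a 1-route. Let $q^\mu_c$ be the probability that $\mu$ visits $c$, and let $q_c>0$ be its maximum over routes. Define
$$\frac1{W_K}:=\max_{K\text{-routes }\mu}\ \min_{c\in\mathcal C}\frac{q_c^\mu}{q_c},\qquad W:=W_1. \tag{2.1}$$
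A route attaining the maximum for $K=1$ is a *covering route*. Mixing the $N$ routes that attain the $q_c$ shows that $1\le W\le N$.

The vectors $q^\mu$ are expected total-reward vectors of a finite transient MDP, whose state records the node, the classes visited, and the restarts left. They therefore form a compact convex set. With $F(b):=\max_\mu q^\mu\cdot b$, the maximum being over $K$-routes, the minimax theorem gives
$$W_K=\max_{b\ge0,\ b\ne0}\frac{q\cdot b}{F(b)}. \tag{2.2}$$

### 2.4 From stopping rules to learners

Our learners treat each class as follows. On first entering $c$, the learner takes uniformly random class-preserving actions until it reaches a fixed reference state. It takes $n$ more such steps and computes from them an estimate $\hat X_c\in[0,1]$. Any estimator with $\hat X_c\to X_c$ a.s. will do. Clipped RVI Q-learning is one [1, Lemma 7.1 and App. A]. By bounded convergence,
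$$e_n:=\mathbb E\|\hat X-X\|_\infty\to0.$$

To use an exit pair $(s,a)$, the learner walks randomly within the class until it reaches $s$. To *settle* in $c$, it runs from then on an algorithm whose expected average reward converges to the optimal gain in every communicating MDP, such as UCRL2 [17] with doubling horizons.

The *stopping game* with values $\hat X$ is the aggregated OSP, with the allowed restarts, in which $\hat X_c$ is disclosed at the first visit to $c$.

**Lemma 2.2.** *The $\hat X_c$ are independent. If a strategy for the stopping game earns at least $\mathbb E\,G(\hat X)/\gamma$ with $\gamma\ge1$, then the corresponding learner has $J\ge \mathbb E\,g^*(s_0)/\gamma-2e_n$.*

*Proof.* Generate the $n$-step record of each class in advance, from its interior and its own noise. These records are independent of each other and of the crossing noise, so the learner's sequence of nodes is a play of the stopping game. It settles after an a.s. finite time in some class $c^\dagger$. Fatou's lemma gives $J\ge\mathbb E X_{c^\dagger}\ge \mathbb E\hat X_{c^\dagger}-e_n$. Finally, $|G(\hat X)-G(X)|\le\|\hat X-X\|_\infty$. ∎

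When discussing the stopping game, we drop the hat and write $X$ for any vector of independent $[0,1]$-valued variables.

## 3 Threshold algorithm

### 3.1 Algorithm

Consider an auxiliary problem in which the first visit to class $c$ earns a bonus $b_c\ge0$. Let $F_v(b)$ be the largest expected total bonus from node $v$ with $K-1$ restarts available, including the bonus of $v$ itself. Thus $F_{v_0}=F$. The threshold of class $c$ is the bonus obtainable from the other classes,
$$T_c(b):=F_c(b)-b_c\ge0.$$

**Algorithm 1** (known prior).

1. Find $b\in[0,1]^{\mathcal C}$ such that
$$b_c=\mathbb E\,\big(X_c-T_c(b)\big)^+,\qquad c\in\mathcal C. \tag{3.1}$$
2. Choose a $K$-route attaining $F(b)$.
3. Follow it, and settle in the first class with $X_c>T_c(b)$. If the route ends first, settle where it ends.

Lemma 5.1 shows that (3.1) has a solution. The thresholds count the bonuses of all other classes, including those already visited. They therefore do not depend on the history, which is what allows the analysis to handle cycles.

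### 3.2 Performance results

**Theorem 3.1** (Price of one trajectory). *For every transition graph, initial state, and crossing law,*
$$W\le\kappa\le W+1,$$
*and Algorithm 1 has gain at least $\mathbb E\,g^*(s_0)/(W+1)-2e_n$. Moreover:*

*(i) If $N\ge2$ and $s_0$ lies in a class that is unreachable from the other classes, then $\kappa=W+1$.*

*(ii) If no class has an exit, then $\kappa=W$.*

**Theorem 3.2** (Several trajectories). *For every $K\ge1$,*
$$\frac WK\le W_K\le\kappa_K\le W_K+1\le\frac WK+2.$$

The proofs are in Section 5.

**Remark 3.1** (Values of the width).

(a) If every node has at most one crossing pair, then $W=1$. Half of the optimal gain is then attainable, whatever the crossing probabilities and however the classes lead back to one another.

(b) Suppose that every crossing pair has a single successor node. Reachability is then a partial order on $\mathcal C$, and $W$ is the size $w$ of its largest antichain. Indeed, all $q_c$ equal 1, and a route meets an antichain at most once, so $W\ge w$. By Dilworth's theorem [18], $w$ chains cover $\mathcal C$, and traversing one at random gives $W\le w$.

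(c) The width need not be an integer. Let the initial class have three exits, each leading with equal probabilities to a different pair among three closed classes. These have $q_c=1/2$, so $W=3/2$ and $\kappa=5/2$.

### 3.3 Limitations and motivation for the second algorithm

Neither independence nor the common crossing law can be dropped.

**Example 3.1** (Dependent classes; cf. [19]). Place $N$ singleton classes on a deterministic line, so that $W=1$. Let $M\in\{1,\dots,N\}$ satisfy $\mathbb P(M\ge j)=\epsilon^{j-1}$, and let class $j$ pay $X_j=\epsilon^{N-j}\mathbf 1\{j\le M\}$. The sequence $(X_j)$ is a martingale, so every learner with one trajectory has gain $\epsilon^{N-1}$. However, $\mathbb E\max_jX_j\ge N(1-\epsilon)\epsilon^{N-1}$. ⋄

**Example 3.2** (Task-dependent crossings; cf. [20]). Place $m$ transient states in a row. Each has two actions, which either advance or fall into a trap with reward 0. The row ends in an absorbing state with reward 1. There are two classes, so $W\le2$ for every crossing law.

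Draw the success probabilities of the actions independently, equal to $1-\delta$ with probability $\epsilon$ and to $\delta$ otherwise. As $\delta\to0$, the gain from one trajectory tends to $\epsilon^m$, while $\mathbb E\,g^*(s_0)\to(2\epsilon-\epsilon^2)^m$. The ratio approaches $2^m$. ⋄

The distribution in Example 3.1 is a mixture of single tasks, each of which is a degenerate prior. Hence a learner with no information about the prior cannot guarantee a ratio below $N$ on a line. Algorithm 1 assumes complete information about the prior. We show next that one draw from it is enough, up to a constant factor.

## 4 Replacing the prior by one sampled task

Let $K=1$. Besides the transition graph, the learner now has only a simulator of one independent task from the unknown prior.

### 4.1 One route for all rewards

Fix a route. Let $c_1,c_2,\dots$ be the distinct classes it visits, in order of first visit. Pad this sequence to length $N$ with a dummy symbol of value 0, and let $\mathcal F_t=\sigma(c_1,\dots,c_t)$. For $x\in[0,1]^{\mathcal C}$, define the continuation values
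$$V_N(x):=0,\qquad V_t(x):=\mathbb E\big[\max\{x_{c_{t+1}},V_{t+1}(x)\}\mid\mathcal F_t\big],$$
and the probabilities of a later arrival,
$$w_t(c):=\mathbb P\big(c\in\{c_{t+1},\dots,c_N\}\mid\mathcal F_t\big).$$
Thus $V_0(x)$ is the best payoff of an agent that knows $x$ but must follow the route.

**Lemma 4.1.** *For a covering route, $G(x)\le W\,V_0(x)$ for every $x\in[0,1]^{\mathcal C}$.*

The definition of $W$ gives this inequality only for vectors supported on one class. Section 5 proves it in general.

### 4.2 Algorithm

It remains to choose when to stop, given one independent copy $Y$ of $X$. A natural rule is to stop when $X_{c_t}>V_t(Y)$. This rule fails when a rare valuable class, absent from $Y$, follows many classes with small decreasing gains. Declining each opportunity with a fixed probability does not help, since the opportunities may be numerous. We therefore mix three rules.

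**Algorithm 2** (one sampled task).

*Preparation.* In the simulator, estimate the crossing law and apply the estimator of Section 2.4 to each class, obtaining $Y$. Choose a covering route. Put each class in a held-out set $O$ independently with probability $1/2$, and set $Z_c:=Y_c\mathbf 1\{c\notin O\}$.

*Execution.* Follow the route in the actual task. Define
$$\tau_\lambda(z):=\min\{t\ge1: X_{c_t}>\lambda V_t(z)\},\qquad \sigma:=\tau_1(Z),$$
with $\min\varnothing=\infty$. Use one of the following rules, selected at the outset.

- **Rule 1** (probability $1/78$). Stop at $\sigma$.
- **Rule 2** (probability $25/78$). Stop at $\tau_{1/25}(Z)$.
- **Rule 3** (probability $52/78$). Continue past $\sigma$. Give each $c\in O$ with $w_\sigma(c)>0$ the *actual score* $w_\sigma(c)X_c$ and the *sample score* $w_\sigma(c)Y_c$. Stop at the first later class of $O$ whose actual score exceeds all sample scores. Ties are broken by independent uniform labels attached to the scores.

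If the route ends first, settle where it ends.

### 4.3 Performance results

The guarantee for the stopping rules uses no Markov structure.

**Theorem 4.1** (One sample, random arrivals). *Let $(c_t)$ be a random sequence, with known law and possibly random length, of distinct elements of a finite set. Let $X$ have independent coordinates in $[0,1]$, and let $Y$ be an independent copy, both independent of the sequence. Then the mixture of Rules 1–3 earns at least $\mathbb E\,V_0(X)/390$ in expectation.*

**Theorem 4.2** (Learning without the prior). *Let $J_n$ be the gain of Algorithm 2 with $n$ estimation steps per class and $n$ simulated transitions per crossing pair, averaged also over the sampled task. For every transition graph, crossing law, and prior,*
$$\liminf_{n\to\infty}J_n\ge\frac{\mathbb E\,g^*(s_0)}{390\,W}.$$

By Theorem 3.1, this ratio is optimal up to the constant for every multichain structure. The proofs are in Section 6.

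**Remark 4.1** (The benchmark). In Theorem 4.1, $V_0(X)$ cannot be replaced by the largest value among the items that arrive. With the constant values $x_j=\epsilon^{N-j}$ and the arrival sequence $1,\dots,M$ of Example 3.1, that benchmark exceeds every stopping rule by a factor approaching $N$.

**Remark 4.2** (Computation). If the aggregated graph is acyclic, (3.1) is solved by backward induction. In that case $q^\mu$ is linear in the occupation measure, so a linear program gives $W$ and a stationary covering route. The quantities $V_t$ and $w_t$ then depend on the history only through $c_t$. With cycles, we make no claim of computational efficiency.

## 5 Proofs for the threshold algorithm

### 5.1 A supporting lemma

**Lemma 5.1.** *Equation (3.1) has a solution $b$. Writing $T_c=T_c(b)$, we have:*

*(i) For every $x\in[0,1]^{\mathcal C}$, $\;G(x)\le F(b)+\sum_cq_c\,(x_c-F_c(b))^+$.*

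*(ii) Along any $K$-route $\mu$, stopping at the first class with $X_c>T_c$ earns at least $q^\mu\cdot b$.*

*Proof.* Each $F_v$ is Lipschitz continuous in $b$. The right side of (3.1) therefore maps $[0,1]^{\mathcal C}$ continuously into itself, and Brouwer's theorem gives a solution.

(i) From $v$, one may use a crossing pair $a$ and then act optimally from the successor. Since bonuses are nonnegative,
$$F_v(b)\ge\sum_{v'}\bar p(v'\mid v,a)F_{v'}(b).$$
Hence $F_v(b)$ is a bounded supermartingale under every policy of the OSP. If the policy stops at $c^\dagger$, then $\mathbb E F_{c^\dagger}(b)\le F(b)$ and $\mathbb P(c^\dagger=c)\le q_c$. Now take expectations in
$$x_{c^\dagger}\le F_{c^\dagger}(b)+(x_{c^\dagger}-F_{c^\dagger}(b))^+.$$

(ii) Run $\mu$ to its end, independently of $X$, and list its distinct classes as $c_1,c_2,\dots$. Let $\tau$ be the first index with $X_{c_\tau}>T_{c_\tau}$. Terms indexed by $\tau=\infty$ are zero. Then
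$$X_{c_\tau}=T_{c_\tau}+\sum_{t\le\tau}(X_{c_t}-T_{c_t})^+.$$
Given the sequence, the event $\{t\le\tau\}$ depends only on classes other than $c_t$. By independence and (3.1), the sum has expectation $\mathbb E\sum_{t\le\tau}b_{c_t}$.

Given $X$ and the history up to the first visit to $c_\tau$, the remainder of $\mu$ starts from $c_\tau$ and uses at most $K-1$ restarts. Its expected bonus from classes other than $c_\tau$ is thus at most $T_{c_\tau}$. Therefore $\mathbb E T_{c_\tau}\ge\mathbb E\sum_{t>\tau}b_{c_t}$. Adding the two parts gives $\mathbb E X_{c_\tau}\ge q^\mu\cdot b$. ∎

*Proof of Lemma 4.1.* Apply Lemma 5.1 with $K=1$ to the constant vector $X=x$. By (3.1), $x_c\le T_c+b_c=F_c(b)$. For a covering route $\mu$, parts (i) and (ii) then give
$$G(x)\le F(b)\le q\cdot b\le W\,q^\mu\cdot b\le W\,V_0(x).\qquad∎$$

### 5.2 Proofs of Theorems 3.1 and 3.2

**Upper bound on $\kappa_K$.** Since $F_c(b)\ge T_c$, Lemma 5.1(i), (3.1), and (2.2) give
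$$\mathbb E\,G(X)\le F(b)+q\cdot b\le(1+W_K)F(b).$$
By Lemma 5.1(ii), Algorithm 1 earns at least $F(b)$ in the stopping game. Lemma 2.2 gives the stated bound on its gain. Letting $n\to\infty$ yields $\kappa_K\le W_K+1$.

**Lower bound on $\kappa_K$.** Let $b$ attain (2.2), and let $\epsilon>0$ be small. Fix the interior transition probabilities, and let every class-preserving pair of $c$ pay exactly $X_c$. Independently, each class holds a *prize*, $X_c=1$, with probability $\epsilon b_c$, and otherwise has $X_c=0$. The tasks with exactly one prize give
$$\mathbb E\,g^*(s_0)\ge(1-\epsilon\|b\|_1)\,\epsilon\,q\cdot b.$$

Any learner makes finitely many crossings a.s., so its gain is the expected value of its final class. Its behavior in the task with no prizes defines a $K$-route $\mu$, with the motion inside classes serving as internal randomization. Couple this run with the run in the random task. The two agree until the first entry into a class with a prize. Hence
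$$J\le\mathbb P(\text{a prize class is entered})\le\epsilon\,q^\mu\cdot b\le\epsilon F(b). \tag{5.1}$$
Letting $\epsilon\to0$ gives $\kappa_K\ge W_K$.

**Part (i) of Theorem 3.1.** Let $K=1$, and let $c_0$ be the initial class. Its ratio in (2.1) always equals 1, and the other ratios are at most 1. We may thus omit $c_0$ from the minimum and choose $b$ attaining (2.2) with $b_{c_0}=0$.

Modify the preceding prior by setting $X_{c_0}=y:=\epsilon F(b)$. The tasks with at most one prize give
$$\mathbb E\,g^*(s_0)\ge(1-\epsilon\|b\|_1)(y+\epsilon\,q\cdot b)=(1-\epsilon\|b\|_1)(1+W)\,y.$$

Define $\mu$ as before, and let $\pi$ be the probability that it ends in $c_0$. On that event it has visited no other class. If $\pi<1$, form a new route by beginning $\mu$ afresh whenever it would end in $c_0$. This route needs no restart and visits each $c\ne c_0$ with probability $q_c^\mu/(1-\pi)$. Therefore $q^\mu\cdot b\le(1-\pi)F(b)$, which also holds when $\pi=1$. The coupling used for (5.1) now gives
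$$J\le \pi y+\epsilon\,q^\mu\cdot b\le y.$$
Letting $\epsilon\to0$ gives $\kappa\ge W+1$.

**Part (ii) of Theorem 3.1.** Here a route visits exactly one class. Following the best route for the mean values earns $F(\mathbb E X)$, whereas $\mathbb E\,G(X)\le q\cdot\mathbb E X\le W F(\mathbb E X)$.

**Comparison of $W_K$ with $W$.** Conditional on the past, each of the $K$ trajectories follows a route. The best bonus of a $K$-route is thus at most $K$ times that of a route, and (2.2) gives $W_K\ge W/K$.

Conversely, repeat a covering route $K$ times independently. With $u=q_c/W$, class $c$ is visited with probability at least
$$1-(1-u)^K\ge \frac{Ku}{1+Ku}.$$
Hence $W_K\le\max_c\,(W/K+q_c)\le W/K+1$. ∎

## 6 Proofs for Algorithm 2

### 6.1 Proof of Theorem 4.1

We write the benchmark as a sum of surpluses and divide the sum into four parts. The three rules pay for three of them. The fourth arises when the sample is unusually low at $\sigma$. Because $\sigma$ is selected using the sample, a bound on this event at each fixed time is not enough. Step 2 handles the selection by comparing two independent samples.

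Throughout, quantities indexed by an infinite stopping time are zero. Let $A_i$ be the expected payoff of Rule $i$.

#### Step 1: basic identities

The function $V_t(x)$ is the maximum of $\mathbb E[x_{c_\tau}\mid\mathcal F_t]$ over stopping times $\tau>t$. It is therefore convex and positively homogeneous, and does not depend on $x_{c_1},\dots,x_{c_t}$. Let $x^{-c}$ denote $x$ with coordinate $c$ set to zero. A stopping time $\tau>t$ stops at $c$ with conditional probability at most $w_t(c)$, and waiting for $c$ attains this bound. Hence
$$w_t(c)x_c\le V_t(x)\le V_t(x^{-c})+w_t(c)x_c. \tag{6.1}$$

The recursion for $V_t(x)$ shows that it is a nonnegative supermartingale. Telescoping gives, for every stopping time $\tau$,
$$\mathbb E\,V_\tau(x)=\mathbb E\sum_{t>\tau}\big(x_{c_t}-V_t(x)\big)^+. \tag{6.2}$$
We apply these facts conditionally on the values and on $O$, which are independent of the arrival sequence.

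Set $P:=\mathbb E\,V_0(Z)$. Since $\mathbb E[Z\mid Y]=Y/2$, Jensen's inequality gives
$$P\ge\tfrac12\,\mathbb E\,V_0(X). \tag{6.3}$$

Let $Z^{(t)}$ be $Z$ with coordinate $c_t$ replaced by $X_{c_t}$, and define
$$D_t:=\mathbf 1\{c_t\in O\}\big(X_{c_t}-V_t(Z)\big)^+.$$
Let $f(z)\ge0$ be bounded. It may also depend on the arrival sequence and on $X_{c_1},\dots,X_{c_{t-1}}$. We have the exchange identity
$$\mathbb E\big[D_t\,f(Z^{(t)})\big]=\mathbb E\big[(Z_{c_t}-V_t(Z))^+f(Z)\big]. \tag{6.4}$$
To see this, condition on the sequence, the earlier actual values, and the other coordinates of $Z$. These determine $V_t(Z)$. The left integrand vanishes unless $c_t\in O$, and the right one vanishes unless $c_t\notin O$. Both events have probability $1/2$. On them, the integrands are the same function of $X_{c_t}$ and of $Y_{c_t}$, respectively.

Taking $f=1$ and using (6.2) yields
$$P=\mathbb E\sum_tD_t. \tag{6.5}$$

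#### Step 2: times at which the sample is unusually low

With the history $\mathcal F_t$ held fixed, define
$$\theta_t:=\inf\Big\{u\ge0:\ \sum_c\mathbb P\big(w_t(c)X_c>u\big)\le12\Big\}.$$
This level is used only in the analysis. By right-continuity,
$$\sum_c\mathbb P\big(w_t(c)X_c>\theta_t\big)\le12. \tag{6.6}$$
If $\theta_t>0$, taking the limit from the left gives $\sum_c\mathbb P(w_t(c)X_c\ge\theta_t)\ge12$.

For a vector $z$, define the stopping time
$$\rho(z):=\min\big\{t\ge 0:\ 24\,V_t(z^{-c})<w_t(c)z_c\le\theta_t\ \text{ for some }c\big\}.$$

**Lemma 6.1.** $\ \mathbb E\,V_{\rho(Z)}(Z)\le\frac35P$.

*Proof.* Let $U_t(z):=\min_cV_t(z^{-c})$. As a minimum of nonnegative supermartingales, it is a nonnegative supermartingale, and $U_0\le V_0$.

We first show that, for every fixed history,
$$\mathbb P\big(U_t(Z)<\theta_t\big)\le\tfrac1{24}. \tag{6.7}$$
We may assume $\theta_t>0$. The number $B$ of classes with $w_t(c)Z_c\ge\theta_t$ is a sum of independent indicators with mean at least 6. If $B\ge2$, one such class survives the deletion of any coordinate, so $U_t(Z)\ge\theta_t$ by (6.1). Moreover,
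$$\mathbb P(B\le1)\le6\,\mathbb E\,6^{-B}\le6e^{-5\mathbb E B/6}\le6e^{-5}<\tfrac1{24}.$$
This proves (6.7).

Let $Z'$ and $Z''$ be independent copies of $Z$. Write $\rho=\rho(Z)$, $\rho'=\rho(Z')$, and $\Lambda=\mathbb E\,\theta_\rho$. The definition of $\rho$ and (6.1) give
$$U_\rho(Z)\le\tfrac1{24}\theta_\rho,\qquad V_\rho(Z)\le\tfrac{25}{24}\theta_\rho. \tag{6.8}$$

Next, observe that
$$\theta_\rho\mathbf 1\{\rho'\le\rho\}\le\theta_\rho\mathbf 1\{U_\rho(Z')<\theta_\rho\}+U_\rho(Z')\mathbf 1\{\rho'\le\rho\}.$$
Since $Z'$ is independent of $Z$ and the sequence, (6.7) bounds the expectation of the first term on the right by $\Lambda/24$. Given $Z$ and $Z'$, both $\rho$ and $\rho'$ are stopping times. Optional sampling and (6.8) thus bound the expectation of the second term by $\mathbb E\,U_{\rho'}(Z')\le\Lambda/24$.

It follows that $\mathbb E[\theta_\rho\mathbf 1\{\rho<\rho'\}]\ge\frac{22}{24}\Lambda$. The same holds with the two samples interchanged, so
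$$\mathbb E\,\theta_{\rho\wedge\rho'}\ge\tfrac{44}{24}\Lambda.$$
On the other hand, (6.7) and optional sampling, applied to $Z''$, give
$$\tfrac{23}{24}\,\mathbb E\,\theta_{\rho\wedge\rho'}\le\mathbb E\,U_{\rho\wedge\rho'}(Z'')\le\mathbb E\,U_0(Z'')\le P.$$
Combining the last two displays with (6.8),
$$\mathbb E\,V_\rho(Z)\le\frac{25}{24}\cdot\frac{24}{44}\cdot\frac{24}{23}\,P=\frac{600}{1012}\,P\le\frac35P.\qquad∎$$

#### Step 3: dividing the surplus

For $t>\sigma$, put $u_t:=w_\sigma(c_t)X_{c_t}$. Every index in (6.5) falls into at least one of the four cases below. Only indices with $c_t\in O$ contribute, and for these $(Z^{(t)})^{-c_t}=Z$.

**(a) $t\le\sigma$.** We have $D_t=0$ for $t<\sigma$, and $D_\sigma\le X_{c_\sigma}$. The contribution is at most $A_1$.

**(b) $t>\sigma$ and $u_t\le24V_\sigma(Z)$.** By (6.1) and the definition of $\sigma$,
$$V_\sigma(Z^{(t)})\le25V_\sigma(Z)<25X_{c_\sigma}.$$
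Hence $\tau_{1/25}(Z^{(t)})<t$. Apply (6.4) with $f(z)=\mathbf 1\{\tau_{1/25}(z)<t\}$, sum over $t$, and use (6.2). The contribution is at most
$$\mathbb E\,V_{\tau_{1/25}(Z)}(Z)\le25A_2.$$

**(c) $t>\sigma$ and $u_t>\theta_\sigma$.** Condition on $O$, $Z$, and the arrivals and actual values up to $\sigma$. For the classes of $O$ that have not yet arrived, the variables $X_c$ and $Y_c$ remain independent with their original laws. They are also independent of the later arrivals. Classes that have already arrived have $w_\sigma(c)=0$.

Write $\zeta_c:=w_\sigma(c)X_c$. Using $D_t\le X_{c_t}$ and averaging over the later arrivals, we bound the conditional contribution by
$$\sum_{c\in O}\mathbb E\big[\zeta_c\mathbf 1\{\zeta_c>\theta_\sigma\}\big]=\int_0^\infty s(u)\,du,\qquad s(u):=\sum_{c\in O}\mathbb P\big(\zeta_c>\max\{u,\theta_\sigma\}\big).$$
By (6.6), $s(u)\le12$. Independence gives
$$\mathbb P\Big(\max_{c\in O}\zeta_c>u\Big)\ge1-e^{-s(u)}\ge\frac{s(u)}{1+s(u)}\ge\frac{s(u)}{13}.$$
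The conditional contribution is therefore at most $13\,\mathbb E\max_{c\in O}\zeta_c$, where an empty maximum is zero.

To compare this with Rule 3, condition further on the unordered pair of labeled scores of each class. Independent fair coins decide which member of each pair is the actual score. With probability at least $1/4$, the highest score is actual and the second highest is a sample score. (The probability is $1/2$ if the two belong to the same class.)

On this event exactly one class $c$ qualifies under Rule 3. It arrives with probability $w_\sigma(c)$, so the expected payoff equals the highest score. Rule 3 thus earns at least $\frac14\mathbb E\max_{c\in O}\zeta_c$, and the contribution of this case is at most $52A_3$.

**(d) $t>\sigma$ and $24V_\sigma(Z)<u_t\le\theta_\sigma$.** The class $c_t$ satisfies the condition defining $\rho(Z^{(t)})$ at time $\sigma$. Hence $\rho(Z^{(t)})<t$. Apply (6.4) with $f(z)=\mathbf 1\{\rho(z)<t\}$, sum over $t$, and use (6.2). By Lemma 6.1, the contribution is at most
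$$\mathbb E\,V_{\rho(Z)}(Z)\le\tfrac35P.$$

Adding the four cases gives $P\le A_1+25A_2+52A_3+\frac35P$. With (6.3), we conclude that
$$\frac{A_1+25A_2+52A_3}{78}\ge\frac{P}{195}\ge\frac{\mathbb E\,V_0(X)}{390}.\qquad∎$$

### 6.2 Proof of Theorem 4.2

The same estimator is applied to the two independent tasks, so $Y$ is an independent copy of $\hat X$. Estimate $\bar p$ from separate simulated transitions, adding one count to each successor in the known graph. The estimate $\hat p$ has the correct supports and is independent of $(\hat X,Y)$. Its largest total variation error $\delta_n$ over the crossing pairs tends to zero in probability.

Condition on $\hat p$, and let $\hat G$ and $\hat W$ be the value and width that it defines. If $\hat p$ were the true law, Lemma 4.1 and Theorem 4.1 would give a payoff of at least $\mathbb E\,\hat G(\hat X)/(390\hat W)$ in the stopping game.

Under any strategy, the runs with laws $\bar p$ and $\hat p$ can be coupled so that they separate at each crossing with probability at most $\delta_n$. They therefore differ with probability at most $H\delta_n$. All payoffs and visit probabilities change by at most this amount, uniformly over strategies. In particular, $|\hat G-G|\le H\delta_n$. Since all $q_c$ are positive, (2.1) also shows that $1/\hat W\to1/W$ in probability.

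Passing from the stopping game to the learner as in Lemma 2.2 gives
$$J_n\ge\frac{\mathbb E\,g^*(s_0)}{390}\;\mathbb E\Big[\frac1{\hat W}\Big]-2H\,\mathbb E\,\delta_n-2e_n.$$
The theorem follows by bounded convergence. ∎

## 7 Concluding remarks

The cost of learning along one trajectory is determined, to within an additive 1, by the width of Bather's decomposition. The depth of the hierarchy adds nothing further, provided that the classes are independent and the agent has some information about their distribution. One sampled task supplies enough information for a guarantee of the same order.

Our results concern the long-run gain and give no bound on the time needed to settle. They require independent interiors and a common crossing law, and Examples 3.1 and 3.2 show that no bound in terms of $W$ alone survives if either assumption is removed. We have not optimized the constant 390.

Three questions remain open. Can one sample achieve the ratio $W+O(1)$? Can a ratio of $O(W)$ be achieved in polynomial time when the aggregated graph has cycles? Does the supremum of $W$ over all crossing laws with a given transition graph have a combinatorial description that extends Dilworth's theorem?
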